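# The Resolution Limit of Precision and Recall: What $n$ Real Samples Certify About a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision Recall Cover compares a generative model with the data on balls of probability mass $\beta$. We determine how small $\beta$ can be when only $n$ real samples are available. We ask for a curve that lies, up to a fixed accuracy and over a bounded range of slopes, between two population curves. The lower one is the true precision recall curve. The upper one lets each real point move by $C$ times the radius of its $\beta$-ball. Generated samples may be drawn in numbers polynomial in $n$ and the dimension.

For every $C>\sqrt2$ and large $n$, we obtain such a curve at $\beta=O(1/(n\log n))$, for all distributions on Euclidean space and with constants independent of the dimension. A ball of this mass typically contains no real sample. Both thresholds are sharp in the worst case over the real distribution. No atomless generator can be evaluated at a smaller order of $\beta$, and for $C\le\sqrt2$ the number of real samples must grow with the dimension. With $C=8$, the same resolution is attained in every complete separable metric space. Locating the region where a model fails is harder, and has resolution limit of order $1/n$.

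## 1 INTRODUCTION

A generative model can fail by producing unrealistic outputs or by leaving out part of the data. Precision and recall (Sajjadi et al., 2018) separate these failures. In practice they are estimated from nearest neighbor balls in feature spaces with thousands of dimensions (Kynkäänniemi et al., 2019; Naeem et al., 2020).

Cheema and Urner (2023) gave such tests a population level meaning. Their Precision Recall Cover (PRC) asks whether balls of mass $\beta$ under one distribution receive enough mass from the other. The parameter $\beta$ acts as a resolution. Since it is measured in probability rather than in distance, one can hope for guarantees that hold for all distributions and in all dimensions. Their analysis does not provide these. It needs a number of neighbors that grows linearly with the dimension. It also shows only that well covered balls are recognized, and not what a high empirical score implies.

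We ask the underlying question for all evaluation methods at once: *at what resolution can $n$ real samples certify precision and recall?* When generated samples are plentiful and the accuracy is fixed, the answer is $\beta\asymp1/(n\log n)$ in every dimension, provided that the balls are enlarged by a factor greater than $\sqrt2$.

### 1.1 Related Work

Simon et al. (2019) expressed the precision recall curve through classification errors. Sykes et al. (2025) prove consistency of a nearest neighbor estimator, and a rate $n^{-1/(d+2)}$ for a kernel estimator under smoothness and tail assumptions. Liu et al. (2021) bound estimation errors after quantization. Aiyer et al. (2026) study which metrics allow models to be ranked from finite samples. Our guarantee assumes no smoothness, no given partition and no restricted class of tests.

A main obstacle in high dimension is *hubs*, points that lie in very many nearest neighbor balls (Radovanović et al., 2010). Salvy et al. (2026) document their effect on evaluation. Meng et al. (2026) replace ball counts by a maximum matching and study the resulting score experimentally. Our upper curve is a transport cost in the sense of Strassen (1965). Its fixed radius version appears in adversarial classification (Bhagoji et al., 2019; Pydi and Jog, 2020).

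On finite alphabets, the gain from $n$ to $n\log n$ is well known (Valiant and Valiant, 2017; Orlitsky et al., 2016; Jiao et al., 2018; Wu and Yang, 2019). We take polynomial approximation and moment matching from that literature. Its variance bounds use the independence of the counts of different symbols, which fails for overlapping balls. Maurer (2022) studies missing mass in metric spaces at the observed sample size.

We also use a theorem on committee selection by Jiang et al. (2020), in the clustering setting of Chen et al. (2019), and the spherical code bound of Rankin (1955). Our matching lemma is related to margin classification in metric spaces (Gottlieb et al., 2014) and to agnostic learning of partial concepts (Alon et al., 2021; Zou, 2026). We prove it directly.

### 1.2 Overview and Summary of Contributions

Section 2 defines validity at a given resolution, shows that perfect PRC scores can hide an almost total failure, and outlines our evaluator. Section 3 states the results.

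- At fixed accuracy and with polynomially many generated samples, resolution $O(1/(n\log n))$ is attainable. This holds in $\mathbb R^d$ for every $C>\sqrt2$ (Theorem 3), and in every complete separable metric space for $C=8$ (Theorem 4).
- Neither the order $1/(n\log n)$ nor the threshold $\sqrt2$ can be improved (Theorem 5).
- For locating a failure, the corresponding limit has order $1/n$ (Theorem 6).
- A simple matching score with enlarged balls satisfies explicit dimension-free bounds in expectation (Theorem 7).

All proofs are in the appendix.

## 2 PRECISION AND RECALL AT A GIVEN RESOLUTION

### 2.1 Setup and Definitions

The real distribution $P$ and the generated distribution $Q$ are Borel probability measures on a complete separable metric space. We write $|x-y|$ for the distance and $B(x,r)$ for the closed ball. Densities are not assumed. The *precision recall curve* consists of the pairs $(\mathrm{PR}_\lambda,\mathrm{PR}_\lambda/\lambda)$ for slopes $\lambda>0$, where

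$$\mathrm{PR}_\lambda=\int\min(\lambda\,dP,dQ)=\inf_{S\text{ compact}}\big[\lambda P(S^c)+Q(S)\big].$$

Let $\rho_\beta(x)=\min\{r\ge0:P(B(x,r))\ge\beta\}$, which is a 1-Lipschitz function of $x$. The recall cover of Cheema and Urner is $\mathrm{RC}_{\alpha,\beta}=P\{x:Q(B(x,\rho_\beta(x)))\ge\alpha\}$. The precision cover $\mathrm{PC}_{\alpha,\beta}$ exchanges $P$ and $Q$. We use the same balls, but apply the coverage requirement to whole regions.

**Definition 1 (Curve at resolution $(\beta,C)$).** For $\beta\in(0,1)$, $C>0$ and compact $S$, let $S^+$ be the closed set $\bigcup_{x\in S}B(x,C\rho_\beta(x))$. Define

$$\mathrm{PR}^{\beta,C}_\lambda=\inf_{S\text{ compact}}\big[\lambda P(S^c)+Q(S^+)\big].$$

By Strassen's theorem, this is the largest mass that can be paired between $\lambda P$ and $Q$ when each $x$ must be paired inside $B(x,C\rho_\beta(x))$. The radii depend only on $P$, so a generator cannot widen its own tolerance.

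**Definition 2 (Validity).** An *evaluator* is a randomized procedure that maps independent samples from $P$ and $Q$ to a function $T$. Its output is *$(\beta,C,\epsilon)$-valid* if

$$\mathrm{PR}_\lambda-\epsilon\le T(\lambda)\le\mathrm{PR}^{\beta,C}_\lambda+\epsilon\qquad\text{for all }0<\lambda\le1/\epsilon.$$

The left inequality gives the model credit for all of its true overlap with the data. The right inequality is a certificate. For example, $T(1)\ge1-\delta$ implies $Q(S^+)\ge P(S)-\delta-\epsilon$ for every compact region $S$ simultaneously.

### 2.2 Population Level Properties

**Observation 1.** *For all $P$, $Q$ and $\lambda$:*

1. *$\mathrm{PR}^{\beta,C}_\lambda$ is at least $\mathrm{PR}_\lambda$, and is nondecreasing in $\beta$ and $C$.*
2. *For fixed $C$, $\mathrm{PR}^{\beta,C}_\lambda\to\mathrm{PR}_\lambda$ as $\beta\to0$.*
3. *If $P$ is supported on $s$ points, then $\mathrm{PR}^{\beta,C}_\lambda\le\mathrm{PR}_\lambda+\lambda s\beta$.*

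Testing one ball at a time gives no comparable certificate, because a single hub can cover all the balls.

**Observation 2.** *Let $\beta<1/2$, $C>0$ and $d>8\ln(1/\beta)$. There are distributions on $\mathbb R^d$ with $\mathrm{PC}_{\beta,\beta}=\mathrm{RC}_{\beta,\beta}=1$ and $\mathrm{PR}^{\beta,C}_1\le2\beta$.*

### 2.3 The Evaluator (and Algorithm)

When $\beta\ll1/n$, the real sample does not reveal the radii $\rho_\beta$. Our evaluator works around this in three steps, specified in Appendices A.2.1 and A.2.2.

1. **Choose radii without hubs.** From generated samples, construct a ball $H(x)$ around each $x$, such that no point of the space lies in $H(x)$ for more than a small multiple of $\beta$ of the $Q$-mass of centers $x$.
2. **Form balanced cells.** Use matchings to assign each real point $x$ to a nearby generated point, within $C$ times the radius of $H(x)$. The points assigned to one generated point form a cell.
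3. **Discount and extrapolate.** Weight each $x$ by the probability that $H(x)$ would be empty in a real sample of size of order $1/\beta$. Estimate the overlap of the weighted cell masses with those of $Q$ by polynomial extrapolation.

The weights suppress every $x$ whose ball $H(x)$ is larger than its true $\beta$-ball, which gives the certificate. By Step 1 they remove little $Q$-mass, whatever $P$ is, so little true overlap is lost.

## 3 ANALYSIS

### 3.1 Certifying the Curve

**Theorem 3.** *Let $C>\sqrt2$ and $\epsilon\in(0,1)$. There are $K$ and $n_0$, depending only on $C$ and $\epsilon$, such that the following holds for all $d$ and all $n\ge n_0$. Some evaluator uses $n$ real samples and $O(dn^4)$ generated samples, and for all $P,Q$ on $\mathbb R^d$ its output is*

$$\Big(\frac{K}{n\ln n},\,C,\,\epsilon\Big)\text{-valid}$$

*with probability at least $1-\epsilon$.*

By Observation 1, the guarantee extends to every larger $\beta$. The third part of that observation shows that the theorem contains, as a special case, the estimation of total variation distance to a known distribution on $s$ symbols from $O(s/\log s)$ samples.

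**Theorem 4.** *The guarantee of Theorem 3 holds with $C=8$ in every complete separable metric space. Here $K$ and $n_0$ depend only on $\epsilon$, and $O(n^2\log n)$ generated samples suffice.*

### 3.2 Optimality

**Theorem 5.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. In each case below, every evaluator with $n$ real samples, even one that knows $Q$, fails to be $(\beta,C,1/4)$-valid with probability at least $1/3$ for some $P$.*

1. *$Q$ is any atomless distribution, $C$ is arbitrary, and $\beta\le c/(n\ln n)$.*
2. *$Q$ is a suitable distribution on $\mathbb R^d$, $\beta\le1/10$, $C=\sqrt2$, and $n\ln n\le cd$.*
3. *$Q$ is a suitable distribution on $\mathbb R^d$, $\beta\le1/10$, $C<\sqrt2$, and $n\ln n\le c\,e^{d(2-C^2)^2/8}$.*

In particular, the unenlarged balls of PRC ($C=1$) require exponentially many real samples in the worst case, for any method.

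### 3.3 Local Diagnosis

A further aim of Cheema and Urner is to show where a model fails. We model a diagnosis as a randomized region that includes each point $x$ with probability $f(x)$. Call it *$(\beta,C,\epsilon)$-valid at $\lambda$* if

$$\lambda\int(1-f)\,dP+\int f\,dQ\le\mathrm{PR}_\lambda^{\beta,C}+\epsilon.$$

Equivalently, its true deficit $\lambda\int f\,dP-\int f\,dQ$ is at least $\sup_S[\lambda P(S)-Q(S^+)]-\epsilon$.

**Theorem 6.**

1. *In the setting of Theorem 3, one can output diagnoses that are $(K/n,C,\epsilon)$-valid at their respective slopes, for all $\lambda\le1/\epsilon$, with probability at least $1-\epsilon$. Each membership query uses $O(n)$ further generated samples.*
2. *Let $Q$ be atomless and known, let $C$ be arbitrary, and let $\beta\le1/(10n)$. Every diagnosis computed from $n$ real samples fails to be $(\beta,C,1/4)$-valid at $\lambda=1$ with probability at least $1/3$ for some $P$.*

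Between the scales $1/(n\log n)$ and $1/n$, one can therefore measure a failure but cannot in general locate it.

### 3.4 A Simple Matching Score

Let $\hat\rho(x)$ be the distance from $x$ to its $k$-th nearest neighbor in a reference sample of $n$ real points. Draw $n$ further real points and $n$ generated points. Allow a real point $x$ to be matched to a generated point $y$ when $|x-y|\le C\hat\rho(x)$. Let $T_k$ be the size of a maximum matching divided by $n$. This is a version of the score of Meng et al. (2026) with enlarged, held-out radii. Write $A_C=C^2/(C^2-2)$.

**Theorem 7.** *For $C>\sqrt2$, $1\le k<n/2$, and all $P,Q$ on $\mathbb R^d$,*

$$\mathrm{PR}_1-4\sqrt{A_C/k}\;\le\;\mathbb E\,T_k\;\le\;\mathrm{PR}_1^{2k/n,\,C}+e^{-k/4}.$$

## 4 CONCLUDING REMARKS

Measuring resolution by probability mass leads to sharp limits that do not depend on the dimension. At fixed accuracy and with plentiful generated samples, they are $1/(n\log n)$ for scores and $1/n$ for diagnoses.

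The constants in Theorems 3 and 4 are very large, and we do not claim that these evaluators are practical. The results concern bounded slopes, and so exclude the endpoints of the curve. When distances concentrate, an enlarged ball can contain an entire mode, and the certificate then concerns only the masses of modes. Theorem 5 shows that the enlargement cannot be avoided in general. The optimal dependence on $\epsilon$, the fewest generated samples needed, and the best $C$ for general metrics remain open.

## A Proofs of Results

### A.1 Preliminaries

We use two standard facts. First, for $t\in[0,1)$, a cap $\{y:\langle x,y\rangle\ge t\}$ of the unit sphere in $\mathbb R^d$ has normalized measure at most $e^{-dt^2/2}$ (Ball, 1997).

Second, let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$. Map its $L+1$ extremal points affinely to $[a,a']$, and let $l_0,\dots,l_L$ be the Lagrange basis at these nodes. For $y<a$ the signs of the $l_i(y)$ alternate, so

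$$\sum_i|l_i(y)|=\mathsf T_L\Big(\frac{a+a'-2y}{a'-a}\Big).\tag{1}$$

**Lemma 8 (after Rankin, 1955).** *Let $C>\sqrt2$ and $z,x_1,\dots,x_a\in\mathbb R^d$. If $|x_i-x_j|>C\max(|x_i-z|,|x_j-z|)$ for all $i\ne j$, then $a\le A_C$.*

*Proof.* Take $z=0$ and $a\ge2$. Then no $x_i$ is zero. Expanding the square shows that the unit vectors $x_i/|x_i|$ have pairwise inner products below $-\theta$, where $\theta=(C^2-2)/2$. The squared norm of their sum gives $0\le a-a(a-1)\theta$. □

**Lemma 9 (Radii without hubs).** *From $O(dN_0^3\log^2(2N_0))$ samples of $Q$ on $\mathbb R^d$, one can select a nonempty set $Z$ of at most $N_0$ points such that*

$$\mathbb E\sup_{z\in\mathbb R^d}Q\{x:|x-z|<\operatorname{dist}(x,Z)\}\le34/N_0.$$

*Proof.* We use the following case of Theorem 1 of Jiang et al. (2020). Suppose that finitely many voters have weak orders on the subsets of a finite candidate set, and weakly prefer supersets. Then some committee of size at most $N_0$ has the property that each single candidate is strictly preferred to it by less than a $32/N_0$ fraction of the voters.

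Let the voters be the sample points, ranking committees by the distance to the nearest member. Let the candidates form a finite $\delta$-net of the convex hull of the sample. Pad the committee to $N_0$ points, allowing repetitions, and take a subsequential limit $Z$ as $\delta\to0$.

Projecting any $z$ onto the hull increases none of its distances to voters, and the projection is a limit of candidates. Strict preferences persist for small $\delta$. Hence each set in the statement has empirical mass at most $32/N_0$. This condition is semialgebraic, so $Z$ can be selected measurably.

Each such set is empty or an intersection of $N_0$ halfspaces. This class has VC dimension $O(dN_0\log(2N_0))$ (Blumer et al., 1989). By the VC inequality, all true masses are within $1/N_0$ of the empirical ones with probability at least $1-1/N_0$. □

For a measurable function $R\ge0$, call a set *$R$-separated* if distinct members satisfy $|x-x'|>\max(R(x),R(x'))$.

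**Lemma 10 (Matching).** *Suppose that every $R$-separated set has at most $\alpha$ points. Draw two independent samples of size $N$ from one distribution. Allow $x$ in the first to be matched to $y$ in the second when $|x-y|\le R(x)$. Then a maximum matching has expected size at least $N-3\sqrt{\alpha N}$.*

*Proof.* Draw $2N$ points and sort them by nondecreasing $R$. Color each red or blue by an independent fair coin. Process the points in order, keeping a pool of unmatched blue points with positive integer heights.

At the point $x$, let $h$ be the largest height of a pool point in $B(x,R(x))$, with $h=0$ if there is none. If $x$ is blue, add it to the pool with height $h+1$. If $x$ is red and $h>0$, match it to such a pool point of height $h$, and remove that point. The sum of the heights changes by $h+1$ or by $-h$, with equal probability. Its final expectation is therefore $N$.

Pool points of equal height are $R$-separated, since otherwise the later of two would have received a greater height. A pool of size $s$ thus has total height at least $\sum_{i\le s}i/\alpha\ge s^2/(2\alpha)$. So the final pool has expected size at most $\sqrt{2\alpha N}$, and the expected number of matches is at least $N-\sqrt{2\alpha N}$.

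Finally, delete random points of the larger color class and add fresh points to the smaller, until both have size $N$. This loses at most $\sqrt{N/2}$ matches in expectation. □

**Lemma 11.** *For each integer $\ell\ge1$ and $\zeta>0$ there is $D$ with the following property. For every $\bar y\ge1$, some polynomial $\phi$ of degree at most $D\sqrt{\bar y}$ satisfies*

$$0\le\phi(y)\le1,\qquad|\phi(y)-e^{-y}|\le\zeta(1+y)^{-\ell}\qquad(0\le y\le\bar y).$$

*Proof.* Let $h=\lceil2\sqrt{\bar y}\rceil$. With $y=\bar y\sin^2\theta$, consider the Fejér polynomial

$$\chi(y)=\Big(\frac{\sin h\theta}{h\sin\theta}\Big)^2=\prod_{i=1}^{h-1}\Big(1-\frac y{y_i}\Big),\qquad y_i=\bar y\sin^2\frac{i\pi}h\ge\frac49.$$

Put $\sigma=\sum_i1/y_i=(h^2-1)/(3\bar y)\in[1,3]$. On $[0,4/9]$, the product gives $1-\sigma y\le\chi(y)\le e^{-\sigma y}$. On $[4/9,\bar y]$, the quotient gives $\chi(y)\le1/(4y)$. Thus $0\le\chi(y)\le1/(1+y)$ throughout.

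Set $\phi(y)=\chi(y/(\sigma q))^q$ for an integer $q\ge\ell+1$. Then $0\le\phi(y)\le(1+y/(3\ell+3))^{-\ell-1}$. This gives the required bound for all $y$ above some $y_0(\ell,\zeta)$. For $y\le4q/9$ we have $(1-y/q)^q\le\phi(y)\le e^{-y}$. A large $q=q(\ell,\zeta)$ therefore handles $y\le y_0$. □

**Lemma 12.** *Let $p$ be a polynomial of degree at most $L$ with $|p|\le1$ on $[0,b]$, where $b\ge4L$. There is a function $\psi$ such that, for $\xi\sim\mathrm{Poi}(\mu)$ with $\mu\le b$, we have $\mathbb E\psi(\xi)=p(\mu)$ and $\|\psi(\xi)\|_4\le e^{4L}$.*

*Proof.* Write $p(by)=\sum_ic_iy^i$ and interpolate on $[0,1]$ as in (1). Each $l_i$ has nonnegative roots, so its absolute coefficients sum to $|l_i(-1)|$. Hence $\sum_i|c_i|\le\mathsf T_L(3)\le6^L$.

Let $\psi(\xi)=\sum_ic_i\,\xi(\xi-1)\cdots(\xi-i+1)/b^i$. This is unbiased, and $|\psi(\xi)|\le6^Le^{L\xi/b}$. The claim follows from $\mathbb Ee^{4L\xi/b}=\exp(\mu(e^{4L/b}-1))\le e^{8L}$. □

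### A.2 Proofs

*Proof of Observation 1.* The first claim is immediate. For the second, we may restrict the infimum defining $\mathrm{PR}_\lambda$ to compact $S\subseteq\operatorname{supp}P$. For each $\delta>0$, compactness gives $\inf_{x\in S}P(B(x,\delta))>0$. Thus $\rho_\beta\to0$ uniformly on $S$, and $Q(S^+)\to Q(S)$. For the third, keep in $S$ only the atoms of $P$ of mass at least $\beta$. These have $\rho_\beta=0$, and at most $s\beta$ of the $P$-mass is lost. □

*Proof of Observation 2.* Let $\sigma_i$ be uniform on the unit sphere around $z_i$, where $|z_1-z_2|>C+2$. Put

$$P=(1-2\beta)\sigma_1+\beta\delta_{z_1}+\beta\delta_{z_2},\qquad Q=(1-2\beta)\sigma_2+\beta\delta_{z_1}+\beta\delta_{z_2}.$$

A unit ball centered on the first sphere has $\sigma_1$-mass at most $e^{-d/8}<\beta$. So $\rho_\beta=1$ on that sphere, and each of these $\beta$-balls contains $z_1$. At $z_1$ and $z_2$ we have $\rho_\beta=0$. Hence $\mathrm{RC}_{\beta,\beta}=1$, and by symmetry $\mathrm{PC}_{\beta,\beta}=1$. For $S=\operatorname{supp}P$, the set $S^+$ misses the second sphere, so $Q(S^+)=2\beta$. □

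#### A.2.1 The Cells

This construction is shared by Theorems 3 and 6. Fix $\eta\in(0,1)$ with $C_0=(1-\eta)C>\sqrt2$. Let $\omega$ be a sufficiently small absolute multiple of $\epsilon^3$, and put

$$M=\lceil1/(\omega\beta)\rceil,\qquad N_0=\lceil M/\omega\rceil,\qquad N=\lceil A_{C_0}N_0/\omega^2\rceil.$$

All three are $\Theta(1/\beta)$, with constants depending only on $C$ and $\epsilon$. In both theorems $\beta\to0$ as $n\to\infty$. Every $o(1)$ below is uniform in $P$, $Q$ and $d$.

Take $Z$ from Lemma 9, let $r(x)=\operatorname{dist}(x,Z)$, and define

$$H(x)=\{z:|x-z|<(1-\eta)r(x)\},\qquad U_z=\{x:z\in H(x)\},\qquad V_z=\{x:|x-z|<r(x)\}.$$

Since $U_z\subseteq V_z$, Fubini's theorem gives

$$\mathbb E\int MP(H(x))\,dQ(x)=M\,\mathbb E\int Q(U_z)\,dP(z)\le34\omega.\tag{2}$$

Let $R=C_0r$. By Lemma 8, an $R$-separated set has at most $A_{C_0}$ points with any given nearest center in $Z$. It therefore has at most $A_{C_0}N_0$ points in total.

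Draw $Y_1,\dots,Y_N$ from $Q$. Define the random *label* $J(x)$ of a point $x$ as follows. Insert $x$ at a uniform position in a list of $N-1$ fresh samples from $Q$. By a fixed rule, compute a maximum matching from the list to $Y_1,\dots,Y_N$, with the constraint of Lemma 10. Let $J(x)$ be the index of the partner of $x$, or $0$ if $x$ is unmatched. Put $\kappa_j(x)=\Pr(J(x)=j\mid Z,Y)$.

If $x\sim Q$, the list is an i.i.d. sample independent of the position of $x$. Each $Y_j$ has at most one partner, and Lemma 10 bounds the number of unmatched points. Hence

$$\int\kappa_j\,dQ\le\frac1N\quad(j\ge1),\qquad\mathbb E\int\kappa_0\,dQ\le3\omega.\tag{3}$$

Call $x$ *heavy* if $P(H(x))\ge\beta$.

**Lemma 13.** *Let $w$ be a random function with values in $[0,1]$, such that $\mathbb E\int(1-w)\,dQ\le34\omega+o(1)$ and $\mathbb E\int_{\rm heavy}w\,dP\le\omega$. Put*

$$p_j=\int w\kappa_j\,dP,\qquad F(\lambda)=\sum_{j=1}^N\min(\lambda p_j,1/N).$$

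*There is a random $\Delta\ge0$ with $\mathbb E\Delta\le40\omega/\epsilon+o(1)$ such that $\mathrm{PR}_\lambda-\Delta\le F(\lambda)\le\mathrm{PR}^{\beta,C}_\lambda+\Delta$ for all $\lambda\le1/\epsilon$.*

*Proof.* Let $\nu=\min(\lambda P,Q)$. By (3), $\min(\lambda p_j,1/N)\ge\int w\kappa_j\,d\nu$. Summing over $j\ge1$ gives

$$F(\lambda)\ge\mathrm{PR}_\lambda-\int(1-w)\,dQ-\int\kappa_0\,dQ.$$

For the other direction, fix a compact $S$. If $x\in S$ is not heavy, then $\rho_\beta(x)\ge(1-\eta)r(x)$, so $R(x)\le C\rho_\beta(x)$. For such $x$, $\kappa_j(x)>0$ implies $Y_j\in S^+$. Bound the terms of $F$ with $Y_j\in S^+$ by $1/N$, and the others by $\lambda p_j$. This gives

$$F(\lambda)\le\lambda P(S^c)+\frac{\#\{j:Y_j\in S^+\}}N+\lambda\int_{\rm heavy}w\,dP.$$

Cover $(0,1/\epsilon]$ by a finite grid of mesh $\omega$. At each grid point, fix a deterministic $S$ within $\omega$ of the infimum in Definition 1. That infimum is 1-Lipschitz in $\lambda$, so the set at the next grid point above $\lambda$ is within $2\omega$ of optimal at $\lambda$. Over these finitely many sets, the expected maximal difference between the middle term and $Q(S^+)$ is $o(1)$. The errors add up to the stated bound. □

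#### A.2.2 Proof of Theorem 3

Let $\beta=K/(n\ln n)$. The constant $K$ is chosen in Step 5, after which $n$ is taken large. Note that $n/M\to0$. Define

$$t=\lceil\omega^{-2}\rceil,\quad\ell=\lceil t/\omega\rceil,\quad s=\lfloor\eta^{-2}\rfloor+1,\quad n'=\lfloor n/(8\ell)\rfloor,\quad m=\lfloor n^{1/(2s)}\rfloor,\quad b=3\ln n.$$

Label the real points independently. Together with the construction of $Z$ and $Y$, this uses $O(dn^4)$ generated samples. Set aside $n'$ real points as a *pilot* sample. From the rest, form $2\ell+1$ *batches* of independent sizes $\mathrm{Poi}(n')$. There are enough points with probability $1-o(1)$, so we treat the batches as independent Poisson processes.

**Step 1: removing overlaps.** Let $\Pi_x$ be the projection onto $B(x,(1-\eta)r(x))$. For every sequence $x_0,\dots,x_i$ of at most $s$ points among the first $m$ pilot points, form the point $\Pi_{x_i}\cdots\Pi_{x_1}x_0$. Let $Z'$ consist of these points, at most $s\sqrt n$ of them, and of all pilot points. Put

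$$W=\mathbb R^d\setminus\bigcup_{z\in Z'}V_z,\qquad W^*=\{x\in W:n'P(H(x))\le b\}.$$

Since $|Z'|\le n$, Lemma 9 gives $\mathbb EQ(W^c)\le34n/N_0=o(1)$. If $x\in W$, then $H(x)$ contains no pilot point. Hence $\mathbb EP(W\setminus W^*)\le e^{-b}=n^{-3}$, and with probability $1-o(1)$ no batch point lies in $W\setminus W^*$.

We claim that with probability $1-o(1)$,

$$\Theta:=n'\iint_{W^*\times W^*}P(H(x)\cap H(x'))\,dP(x)\,dP(x')\le n^{-1/(3s)}.\tag{4}$$

The proof combines the perceptron argument with sample compression (Littlestone and Warmuth, 1986). Condition on $Z$, fix $z$, and let $G$ consist of those of the first $m$ pilot points that lie in $U_z$.

If $G$ is nonempty, start at a point $x_0\in G$ that minimizes $r$. While the current point $z'$ has $|x-z'|\ge r(x)$ for some $x\in G$, replace it by $\Pi_xz'$. This step has length at least $\eta r(x_0)$ and projects onto a convex set containing $z$. It therefore decreases $|z'-z|^2$ by at least $\eta^2r(x_0)^2$. Initially $|z'-z|<r(x_0)$, so there are at most $s-1$ steps. The final $z'$ belongs to $Z'$ and satisfies $G\subseteq V_{z'}$.

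Thus $W\cap U_z$ lies in a set that contains none of the $m$ points: either $U_z\setminus V_{z'}$, or $U_z$ if $G$ is empty. There are at most $1+s\sqrt n$ candidates for this set, each determined by at most $s$ of the points. Put $\tau=b/(m-s)$. A union bound gives

$$\Pr\big(P(W\cap U_z)>\tau\big)\le(1+s\sqrt n)e^{-b}\le n^{-2}.$$

Now let $h(z)=P(W^*\cap U_z)$. By Fubini's theorem, $\Theta=n'\int h^2\,dP$ and $n'\int h\,dP\le b$. Since $h^2\le\tau h+\mathbb 1[h>\tau]$, we get $\mathbb E\Theta\le\tau b+1/n=O(n^{-1/(2s)}\ln^2n)$. Markov's inequality proves (4).

**Step 2: the target.** Let $w(x)=\mathbb 1_{W^*}(x)\,e^{-MP(H(x))}$. At heavy points, $w\le e^{-M\beta}\le\omega$. On $W\setminus W^*$ we have $MP(H(x))\ge1$, so everywhere

$$1-w(x)\le\mathbb 1_{W^c}(x)+MP(H(x)).$$

By (2), Lemma 13 applies, and it remains to estimate $F$.

Put $u_j=N\int\kappa_j\,dP$ and $v_j=Np_j$. Then $0\le v_j\le u_j$, $\frac1N\sum_ju_j\le1$, and $F(\lambda)=\frac1N\sum_j\min(\lambda v_j,1)$.

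Let $I$ be the set of labels $j\ge1$ that no pilot point carries. It omits at most $n=o(N)$ labels. With probability at least $1-Nn^{-3}$,

$$n'u_j/N\le b\qquad\text{for all }j\in I.\tag{5}$$

In Steps 3 to 5, we condition on $Z$, $Y$ and the labeled pilot sample, and assume (4) and (5).

**Step 3: reduction to polynomials.** For $0\le v\le u$, take independent $\xi\sim\mathrm{Poi}(tv)$ and $\xi'\sim\mathrm{Poi}(t(u-v))$. Define

$$g_\lambda(u,v)=\mathbb E\big[\min(\lambda\xi/t,1)\,\mathbb 1[\xi+\xi'\le\ell]\big]=\sum_{a+c\le\ell}\gamma_{ac}(\lambda)\,e^{-tu}u^av^c.$$

Expanding the Poisson probabilities shows that $\sum_{a,c}|\gamma_{ac}(\lambda)|\le e^{3t}$ for every $\lambda$. Also,

$$|g_\lambda(u,v)-\min(\lambda v,1)|\le\lambda\sqrt{v/t}+tu/\ell.$$

Averaging over $j$ gives

$$\Big|F(\lambda)-\frac1N\sum_{j\in I}g_\lambda(u_j,v_j)\Big|\le(\lambda+1)\omega+o(1).\tag{6}$$

Take $\phi$ from Lemma 11 with $\bar y=tNb/n'$ and $\zeta=\omega e^{-3t}/(1+\ell\cdot\ell!)$. Its degree $L$ is at most $c_1\ln n/\sqrt K$, where $c_1$ depends only on $C$ and $\epsilon$. Define

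$$\tilde v_j=N\int_{W^*}\phi\big(MP(H(x))\big)\,\kappa_j(x)\,dP(x),\qquad\mu_{ac}=\frac1N\sum_{j\in I}\phi(tu_j)\,u_j^a\,\tilde v_j^{\,c}.$$

By (5) and the definition of $W^*$, all arguments of $\phi$ lie in $[0,\bar y]$. Hence $0\le\tilde v_j\le u_j$ and $|\tilde v_j-v_j|\le\zeta u_j$. For $j\in I$ and $a+c\le\ell$, it follows that

$$\big|\phi(tu_j)u_j^a\tilde v_j^{\,c}-e^{-tu_j}u_j^av_j^c\big|\le\zeta+c\,\zeta e^{-u_j}u_j^{a+c}\le\zeta(1+\ell\cdot\ell!).$$

Together with (6), this gives

$$\Big|F(\lambda)-\sum_{a,c}\gamma_{ac}(\lambda)\mu_{ac}\Big|\le(\lambda+2)\omega+o(1).\tag{7}$$

**Step 4: the estimator.** For large $K$ we have $4L\le b$. Let $\psi_1$ and $\psi_2$ be given by Lemma 12 for the polynomials $\mu\mapsto\phi(tN\mu/n')$ and $\mu\mapsto\phi(M\mu/n')$. Let $\xi_j$ be the number of points with label $j$ in a batch, and let $X,X'$ be two distinct batches. For $j\in I$, the statistics

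$$\psi_1(\xi_j),\qquad\frac N{n'}\xi_j,\qquad\hat v_j=\frac N{n'}\sum_{\substack{x\in X\cap W^*\\J(x)=j}}\psi_2\big(\#(X'\cap H(x))\big)$$

have means $\phi(tu_j)$, $u_j$ and $\tilde v_j$, respectively. Points are counted with multiplicity.

For each $j$, multiply one statistic of the first kind, $a$ of the second and $c$ of the third. Use disjoint batches for different factors, and the same allocation of batches for all $j$. This needs $1+a+2c\le2\ell+1$ batches. Sum the products over $j\in I$ and divide by $N$, to obtain an unbiased estimate $\hat\mu_{ac}$ of $\mu_{ac}$. The output is

$$T(\lambda)=\sum_{a+c\le\ell}\gamma_{ac}(\lambda)\,\hat\mu_{ac}.$$

The evaluator does not know $W^*$, and uses $W$ in its place. By Step 1, this changes the output with probability $o(1)$.

**Step 5: the variance.** Put $B=(N/n')(b+1)e^{4L}$. By (5) and Lemma 12, every factor has $L^2$ norm at most $B$. For $\hat v_j$, this follows by conditioning on $X$ and applying Minkowski's inequality.

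Factors of the first two kinds are independent across $j$. For the third kind, let $x,x'\in W^*$ and write $\Psi_x=\psi_2(\#(X'\cap H(x)))$. The counts in $H(x)$ and $H(x')$ share a Poisson summand of mean $\theta=n'P(H(x)\cap H(x'))$. Resampling that summand in the second count makes the two counts independent, and changes the second with probability at most $2\theta$. Hölder's inequality gives

$$|\operatorname{Cov}(\Psi_x,\Psi_{x'})|\le2e^{8L}\sqrt{2\theta}\le3B^2\sqrt\theta.$$

Given $X'$, the $\hat v_j$ are independent, with means $N\int_{W^*}\Psi_x\kappa_j(x)\,dP(x)$. Using $\sum_j\kappa_j\le1$ and Jensen's inequality, we obtain

$$\sum_{j\ne j'}|\operatorname{Cov}(\hat v_j,\hat v_{j'})|\le3N^2B^2\sqrt\Theta.$$

Write the product for label $j$ as $\prod_iE_{ij}$. It has at most $\ell+1$ factors, and the vectors $(E_{ij})_j$ are independent for different $i$. The covariance of two products is therefore

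$$\prod_i\mathbb E[E_{ij}E_{ij'}]-\prod_i\mathbb E[E_{ij}]\,\mathbb E[E_{ij'}].$$

By telescoping, its absolute value is at most $B^{2\ell}\sum_i|\operatorname{Cov}(E_{ij},E_{ij'})|$. Summing over $j\ne j'$ and adding the diagonal terms gives

$$\operatorname{Var}\hat\mu_{ac}\le B^{2\ell+2}\big(1/N+3\ell\sqrt\Theta\big).$$

We have $B=O(n^{4c_1/\sqrt K}\ln^2n)$, and $c_1,\ell,s$ do not depend on $K$. Choose $K$ so that $B^{2\ell+2}\le n^{1/(7s)}$ for large $n$. By (4), the variance is then $o(1)$.

There is a constant number of pairs $(a,c)$. Chebyshev's inequality and (7) therefore show that, with probability $1-o(1)$, $|T(\lambda)-F(\lambda)|\le4\omega/\epsilon$ for all $\lambda\le1/\epsilon$. By Lemma 13 and Markov's inequality, $\Pr(\Delta>\epsilon/2)\le80\omega/\epsilon^2+o(1)$. The choice of $\omega$ completes the proof. □

#### A.2.3 Proof of Theorem 4

Let $Z$ consist of $N_0$ independent samples from $Q$, and put

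$$H(x)=\{z:|x-z|<r(x)/4\},\qquad V_z=\{x:|x-z|<r(x)/2\},\qquad R=2r.$$

Replace $A_{C_0}$ and $s$ by $1$, and let $Z'$ be the pilot sample. Euclidean geometry was used in four places, which we check in turn.

1. *Lemma 9.* If $x\in V_z$, the triangle inequality shows that $x$ is strictly closer to $z$ than every point of $Z$ is. By exchangeability, $\mathbb EQ(V_z)\le1/(N_0+1)$ for each fixed $z$. This gives (2). It also bounds $\mathbb EQ(W^c)$, since $Z'$ is now independent of $Z$.
2. *Lemma 8.* Two points with the same nearest center satisfy $|x-x'|\le2\max(r(x),r(x'))$. So $R$-separated sets have at most $N_0$ points.
3. *Lemma 13.* If $x$ is not heavy, then $\rho_\beta(x)\ge r(x)/4$, so $R(x)\le8\rho_\beta(x)$.
4. *Step 1.* Every $x\in G$ satisfies $|x-x_0|<r(x)/4+r(x_0)/4\le r(x)/2$. So $G\subseteq V_{x_0}$, and no projections are needed.

The rest of the proof is unchanged. The number of generated samples is at most $N_0+N+nN=O(n^2\log n)$. □

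#### A.2.4 Proof of Theorem 5

The following construction adapts the moment matching method of Wu and Yang (2019).

**Lemma 14.** *There is an absolute constant $c_0>0$ such that, for every $Q$ and all large $n$, there are random distributions $P_0,P_1$ with the following properties. All $o(1)$ terms are uniform in $Q$.*

1. *With probability $1-o(1)$, $P_0\ge\frac34Q$.*
2. *With probability $1-o(1)$, $P_1$ consists of atoms in $\operatorname{supp}Q$, each of mass at least $c_0/(n\ln n)$.*
3. *The unconditional laws of $n$ samples from $P_0$ and from $P_1$ are at total variation distance $o(1)$.*

*Proof.* Put $L=\lceil2\ln n\rceil$, $a=2c_0/(n\ln n)$ and $a'=L/(4e^2n)$. Let $u_0,\dots,u_L\in[a,a']$ be the nodes in (1), and write $w_i=l_i(0)$. Then $\sum_iw_ip(u_i)=p(0)$ for all polynomials $p$ of degree at most $L$. Moreover,

$$\sum_i|w_i|=\mathsf T_L\Big(1+\frac{2a}{a'-a}\Big)\le\cosh\Big(2L\sqrt{\frac a{a'-a}}\Big)=\cosh\big(O(\sqrt{c_0})\big)\le\frac32$$

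if $c_0$ is small. Thus $h=\sum_iw_i^+=1+\sum_iw_i^-$ is at most $5/4$. The probability measures

$$\nu_0=\frac1h\Big(\delta_0+\sum_iw_i^-\delta_{u_i}\Big),\qquad\nu_1=\frac1h\sum_iw_i^+\delta_{u_i}$$

have the same first $L$ moments, and $\nu_0(\{0\})\ge4/5$.

For $\sigma\in\{0,1\}$, form a random measure $\Xi_\sigma$ as follows. Start with $\nu_\sigma(\{0\})Q$. For each $i$, add an atom of mass $u_i$ at every point of an independent Poisson process with intensity $\nu_\sigma(\{u_i\})Q/u_i$. The total mass has mean $1$ and variance at most $a'=o(1)$. Let $P_\sigma$ be the normalization of $\Xi_\sigma$, defined arbitrarily if $\Xi_\sigma=0$. The first two properties follow.

Now observe a Poisson process with intensity $2n\Xi_\sigma$. By the marking theorem, its unconditional law is a superposition of independent Poisson processes indexed by $j\ge0$. Each point of the $j$-th process is repeated $j+1$ times, and that process has intensity $\theta_{\sigma j}Q$, where

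$$\theta_{\sigma j}=2n\int e^{-2nu}\frac{(2nu)^j}{(j+1)!}\,d\nu_\sigma(u).$$

Expand the exponential and cancel the first $L$ moments. The total variation distance between the two laws is then at most

$$\sum_j|\theta_{0j}-\theta_{1j}|\le2n\sum_{i>L}\frac{(4na')^i}{i!}\le2n\sum_{i>L}e^{-i}\le\frac2n.$$

The observed process has at least $n$ points with probability $1-o(1)$. Choosing $n$ of them in random order yields an i.i.d. sample from $P_\sigma$. □

*Proof of Theorem 5.* In each case we show that a valid output distinguishes the two hypotheses of Lemma 14. Under one of them, the evaluator must then fail with probability at least $1/2-o(1)$, and hence it does so for some fixed $P$. Take $c=c_0/10$.

In case 1, validity for $P_0$ requires $T(1)\ge1/2$. For $P_1$, let $S$ be the finite set of atoms. Then $\rho_\beta=0$ on $S$, so $Q(S^+)=Q(S)=0$. Validity thus requires $T(1)\le1/4$.

In cases 2 and 3, let $Q$ be uniform on $A$ unit vectors with pairwise distances greater than $C$. For $C=\sqrt2$, the regular simplex gives $A=d+1$. For $C<\sqrt2$, take a maximal such set. Its caps $\{y:\langle x,y\rangle\ge1-C^2/2\}$ cover the sphere, so $A\ge e^{d(2-C^2)^2/8}$.

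Use $P=\frac1{10}\delta_0+\frac9{10}P_\sigma$, whose samples can be simulated from those of $P_\sigma$. For $\sigma=0$, validity requires $T(1)\ge\frac{27}{40}-\frac14=\frac{17}{40}$. For $\sigma=1$, let $S=\operatorname{supp}P$. We have $\rho_\beta(0)=0$, and $\rho_\beta\le1$ on the sphere. Thus $S^+$ meets $\operatorname{supp}Q$ only in the atoms of $P_1$, and

$$Q(S^+)\le\frac{n\ln n}{c_0A}\le\frac1{10}.$$

Validity then requires $T(1)\le\frac{14}{40}$. □

#### A.2.5 Proof of Theorem 6

*Part 1.* Use Appendix A.2.1 with $\beta=K/n$. For large $K$, we have $M\le n/2$ and $\sqrt{2N/n}\le\omega$. Let $w(x)$ indicate that $H(x)$ contains none of the first $M$ real points. By (2), $\mathbb E\int(1-w)\,dQ\le34\omega$. A heavy point has $w=1$ with probability at most $e^{-M\beta}\le\omega$. So Lemma 13 applies.

Let $\hat p_j$ be the average of $w(x)\mathbb 1[J(x)=j]$ over the remaining real points. Then $\mathbb E\|\hat p-p\|_1\le\sqrt{2N/n}\le\omega$. Include $x$ in the diagnosed region if $w(x)=0$, or $J(x)=0$, or $\lambda\hat p_{J(x)}\ge1/N$.

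Apart from the first two cases, label $j$ contributes at most $1/N$ to the cost if it is included, by (3), and $\lambda p_j$ if it is not. Either amount exceeds $\min(\lambda p_j,1/N)$ by at most $\lambda|\hat p_j-p_j|$. Therefore

$$\lambda\int(1-f)\,dP+\int f\,dQ\le F(\lambda)+\lambda\|\hat p-p\|_1+\int(1-w+\kappa_0)\,dQ.$$

Lemma 13 and Markov's inequality give the claim.

*Part 2.* Let $P$ be uniform on $10n$ independent draws from $Q$. Then $\mathrm{PR}_1^{\beta,C}=0$. At least $9n$ of the atoms are unobserved, and given the observations and $f$ they are still independent draws from $Q$. Hence

$$\mathbb E\Big[\int(1-f)\,dP+\int f\,dQ\Big]\ge\frac9{10}\,\mathbb E\int(1-f)\,dQ+\mathbb E\int f\,dQ\ge\frac9{10}.$$

The quantity in brackets is at most $2$, so it exceeds $1/4$ with probability at least $0.65/1.75>1/3$. The same then holds for some fixed $P$. □

#### A.2.6 Proof of Theorem 7

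Condition on the reference sample and put $R=C\hat\rho$. For the points $x$ of an $R$-separated set, each ball $B(x,\hat\rho(x))$ contains at least $k$ reference points. By Lemma 8, each reference point lies in at most $A_C$ of these balls. So the set has at most $A_Cn/k$ points.

Write $P$ and $Q$ as mixtures with the common component $\min(P,Q)$. The numbers of points that the two samples draw from this component are independent $\mathrm{Bin}(n,\mathrm{PR}_1)$ variables. Their minimum has mean at least $n\,\mathrm{PR}_1-\sqrt n$. Applying Lemma 10 to that many points from each sample gives

$$\mathbb ET_k\ge\mathrm{PR}_1-n^{-1/2}-3\sqrt{A_C/k}\ge\mathrm{PR}_1-4\sqrt{A_C/k}.$$

For the upper bound, put $\beta=2k/n$ and fix a compact $S$. Every matched pair $(x,y)$ has $x\notin S$, or $y\in S^+$, or $\hat\rho(x)>\rho_\beta(x)$. For each real point, the last event has probability at most $\Pr(\mathrm{Bin}(n,\beta)<k)\le e^{-k/4}$. Thus $\mathbb ET_k\le P(S^c)+Q(S^+)+e^{-k/4}$, and we take the infimum over $S$. □
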